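\documentclass[preprint]{elsarticle}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{On sharp lower bounds for the number of uniquely decodable codes with given code word lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n\geq 2$ and a sequence $L=(a_1,\ldots,a_m)$ satisfying Kraft's inequality, let $Q_n(L)$ be the number of uniquely decodable codes over an $n$-letter alphabet with code word lengths $L$, divided by the number of prefix codes among them. We prove that $Q_n(L)\geq 1+\kappa$, where $\kappa$ is the Kraft sum of the non-maximal terms of $L$. This improves an estimate of Woryna, and at every possible value of $\kappa$ equality holds for some $L$. We also prove that $Q_n(L)\geq 2-e^{-\lambda}-O(m^{-1/14})$ uniformly in $n$ and $L$, where $\lambda$ is the sum of $n^{-a_i}$ over all pairs $(i,j)$ with $a_i<a_j$. For every $n$, the function $2-e^{-\lambda}$ is best possible as $m\to\infty$. Finally, $Q_n(L)$ tends to $1$ if and only if $\lambda$ tends to $0$.
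\end{abstract}
\end{frontmatter}

\section{Preliminaries and the main results}

Throughout the paper, $X$ is an alphabet of size $n\geq 2$. As in~\cite{W1}, a {\it code} is a finite sequence $C=(v_1,\ldots,v_m)$ of non-empty words over $X$. It is {\it uniquely decodable} if different sequences of indices $i_1,\ldots,i_l$ always give different words $v_{i_1}\ldots v_{i_l}$. It is a {\it prefix code} (a {\it suffix code}) if $v_i$ is not a prefix (a suffix) of $v_j$ whenever $i\neq j$, and a {\it bifix code} if it has both properties. Prefix codes and suffix codes are uniquely decodable.

For a sequence $L=(a_1,\ldots,a_m)$ of positive integers, we write $UD_n(L)$, $PR_n(L)$ and $BF_n(L)$ for the sets of uniquely decodable, prefix and bifix codes with $|v_i|=a_i$ for all $i$. By the theorem of Kraft and McMillan (\cite{Kr,McM}), each of the first two sets is non-empty exactly when $\sum_i n^{-a_i}\leq 1$. In that case we call $L$ {\it admissible} and put
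$$
Q_n(L):=\frac{|UD_n(L)|}{|PR_n(L)|}.
$$
The order of the terms does not affect these cardinalities, so we always assume $a_1\leq\ldots\leq a_m$. The number of terms equal to $b$ is denoted by $r_b$.

Woryna (\cite{W1}, Theorem~1) proved that any two values $a<b$ of an admissible sequence $L$ satisfy
\begin{equation}\label{wor}
Q_n(L)\geq 1+\frac{r_ar_b}{n^{a+b}-n^b},
\end{equation}
and deduced that $Q_n(L)=1$ only for constant $L$. His subsequent papers \cite{W2,W3} ask how large $Q_n(L)$ can be for a given $m$. They contain upper bounds, the exact supremum for $m=2$ and $m=3$, and special families, such as $(1,a,\ldots,a)$, on which the quotient is large. Both papers quote (\ref{wor}), and we know of no better lower bound in the literature that applies to all admissible sequences.

Our aim is to find the optimal lower bounds in terms of two parameters. For a value $b$ of $L$ let $K_b:=\sum_{i\colon a_i<b}n^{-a_i}$, and define
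$$
\kappa=\kappa(L):=K_{a_m},\qquad
\lambda=\lambda(L):=\sum_b r_bK_b=\sum_{(i,j)\colon a_i<a_j}n^{-a_i}.
$$
Thus $\kappa$ is the Kraft sum of the non-maximal terms, and $\lambda$ is the expected number of pairs in which one word is a proper prefix of the other, when the $m$ words are chosen uniformly and independently. For admissible $L$ we have $\kappa<1$ and $\kappa\leq\lambda\leq m\kappa$.

\begin{theorem}\label{t1}
If $L$ is admissible, then $|BF_n(L)|\leq(1-\kappa)|PR_n(L)|$ and
$$
Q_n(L)\geq 1+\kappa.
$$
For every $n$ and every value that $\kappa$ takes on admissible sequences, the last inequality is an equality for some admissible $L$ with this value of $\kappa$.
\end{theorem}

Theorem~\ref{t1} implies (\ref{wor}). Indeed, Kraft's inequality gives $r_b\leq n^b-n^{b-a}$, so that
$$
\frac{r_ar_b}{n^{a+b}-n^b}=\frac{r_a}{n^a}\cdot\frac{r_b}{n^b-n^{b-a}}\leq\frac{r_a}{n^a}\leq\kappa.
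$$
The second theorem takes all pairs of words of different lengths into account.

\begin{theorem}\label{t2}
There is an absolute constant $c>0$ such that for every $n\geq2$ and every admissible $L$, with $M:=\max(m,n^{2a_1})$, we have
$$
Q_n(L)\geq 1+\bigl(1-cM^{-1/14}\bigr)\bigl(1-e^{-\lambda}\bigr).
$$
If $\lambda<1$, then also $Q_n(L)\leq 1/(1-\lambda)$.
\end{theorem}

\begin{example}
For $L=(1,b)$, the right side of (\ref{wor}) tends to $1$ as $b\to\infty$, while Theorem~\ref{t1} gives $1+1/n$. If $L$ consists of one term $a$ and $n^a$ terms $2a$, then both of these bounds tend to $1$ as $a\to\infty$. Here $\lambda=1$, and Theorem~\ref{t2} gives $2-1/e-o(1)$.
\end{example}

Neither bound of Theorem~\ref{t2} can be improved asymptotically, over any alphabet.

\begin{theorem}\label{t3}
Fix $n\geq 2$ and $t\in[0,\infty]$. Let $L^{(k)}$ $(k\geq1)$ be admissible sequences whose numbers of terms tend to infinity and for which $\lambda(L^{(k)})\to t$. Then
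\begin{itemize}
\item[(i)] $\liminf_k Q_n(L^{(k)})\geq 2-e^{-t}$, where $e^{-\infty}:=0$,
\item[(ii)] $\limsup_k Q_n(L^{(k)})\leq 1/(1-t)$, provided that $t<1$.
\end{itemize}
In each case the bound is the limit of $Q_n(L^{(k)})$ for a suitable choice of such sequences.
\end{theorem}

The error term in Theorem~\ref{t2} cannot simply be deleted: for all large $n$ there is an admissible $L$ with $Q_n(L)<2-e^{-\lambda}$ (Example~\ref{ex}). We do not claim that the exponent $1/14$ is optimal. Theorems~\ref{t1} and~\ref{t2} also tell us when almost all uniquely decodable codes are prefix codes.

\begin{corollary}\label{cor}
There is an absolute constant $c'>0$ such that $Q_n(L)\geq 1+c'\min(1,\lambda)$ for all admissible $L$. For non-constant admissible $L$ we have $Q_n(L)=1+(1+o(1))\lambda$ as $\lambda\to0$, uniformly in $n$ and $L$. In particular, $Q_n(L)\to1$ if and only if $\lambda\to0$.
\end{corollary}

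The idea of producing non-prefix codes by reversal comes from~\cite{W1}, where it is applied to the prefix codes containing two prescribed words. We apply it to all prefix codes. Reversal is a bijection between prefix codes and suffix codes, so with $\beta(L):=|BF_n(L)|/|PR_n(L)|$ we have
\begin{equation}\label{rev}
Q_n(L)\geq 2-\beta(L),
\end{equation}
with equality if every code in $UD_n(L)$ is a prefix code or a suffix code. Most of our work goes into upper bounds for $\beta(L)$.

Counting the words which can be added to a bifix code is a familiar step in the work on the $3/4$ conjecture of Ahlswede, Balkenhol and Khachatrian~\cite{ABK}. Congero and Zeger~\cite{CZ} average this count over random codes with at most three lengths, and Gao and Shan~\cite{GS} express it by overlap matrices. Those papers need lower bounds, in order to show that a bifix code exists. We need an upper bound on the average, for any number of lengths.

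\section{Kraft's procedure with random choices}\label{s2}

Let $L$ be admissible. For $0\leq j\leq m$ put
$$
L_j:=(a_1,\ldots,a_j),\qquad z_j:=1-\sum_{i\leq j}n^{-a_i},\qquad R_j:=|PR_n(L_j)|,
$$
where the empty sequence is regarded as a bifix code, so that $R_0=1$. For $j<m$, every code in $PR_n(L_j)$ extends to a code in $PR_n(L_{j+1})$ in exactly $z_jn^{a_{j+1}}$ ways (compare~\cite{W1}, Section~2). Hence, if we choose $v_1,v_2,\ldots$ in turn, each uniformly among the words still available, we obtain a uniformly distributed element of $PR_n(L)$. We call it the {\it random prefix code}. It is bifix with probability $\beta(L)$. Its first $j$ words are uniformly distributed on $PR_n(L_j)$, and therefore
\begin{equation}\label{mono}
\beta(L)\leq\beta(L_j).
\end{equation}

\subsection{Automorphisms of the tree of words}

Choose a permutation $\sigma_p$ of $X$ for every word $p$ with $|p|<a_m$, including the empty word $\varepsilon$. For $t\leq a_m$ and letters $x_1,\ldots,x_t$ put
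$$
g(x_1x_2\ldots x_t):=\sigma_\varepsilon(x_1)\,\sigma_{x_1}(x_2)\ldots\sigma_{x_1\ldots x_{t-1}}(x_t).
$$
These maps form a group which preserves lengths and the prefix relation, and which is transitive on each $X^t$. In particular, each of them permutes $PR_n(L_j)$.

By a {\it random} $g$ we mean that the $\sigma_p$ are uniform and independent. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the $\sigma_p$ with $|p|<t$. For a fixed word $w$, the first $t$ letters of $g(w)$ are $\mathcal F_t$-measurable, and conditionally on $\mathcal F_t$ the next letter is uniform. If $C$ is the random prefix code and $g$ is independent of it, then $g(C)$ has the same distribution as $C$. So we may estimate probabilities for the random prefix code by estimating them for $g(C)$ with $C$ fixed but arbitrary.

\begin{lemma}\label{sym}
\begin{itemize}
\item[(i)] Let $0\leq j<m$ and $w\in X^{a_{j+1}}$. Exactly $z_jR_j$ codes in $PR_n(L_j)$ contain no prefix of $w$.
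\item[(ii)] If $a_i<a_j$, then in the random prefix code $v_i$ is a suffix of $v_j$ with probability $n^{-a_i}$.
\end{itemize}
\end{lemma}
\begin{proof}
By transitivity, the number in (i) does not depend on $w$. Its sum over all $w$ is $z_jn^{a_{j+1}}R_j$, which gives (i).

For (ii), fix the code and put $d:=a_j-a_i\geq1$. The word $g(v_i)$ is a suffix of $g(v_j)$ if and only if, for $t=1,\ldots,a_i$, the letter number $t+d$ of $g(v_j)$ equals the letter number $t$ of $g(v_i)$. The latter letter and the first $t-1$ of these conditions are $\mathcal F_{t+d-1}$-measurable. So each condition has probability $1/n$ given the previous ones.\qed
\end{proof}

\begin{lemma}\label{short}
If $n^{2a_1}\leq m$, then $\beta(L)\leq\exp(-\sqrt m/\log_2m)$.
\end{lemma}
\begin{proof}
Put $a:=a_1$. By Kraft's inequality, at most $n^{2a-1}\leq m/2$ terms of $L$ are smaller than $2a$. Hence there is a set $B$ of values $b\geq 2a$ of $L$, all congruent modulo $a$, such that $\sum_{b\in B}r_b\geq m/(2a)$.

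Fix $C\in PR_n(L)$ and let $g$ be random. For $b\in B$ let $E_b$ be the event that no word of length $b$ in $g(C)$ has the suffix $g(v_1)$. The word $g(v_1)$ and the events $E_{b'}$ with $b'\in B$, $b'<b$, are $\mathcal F_{b-a}$-measurable.

For $p\in X^{b-a}$ let $t_p$ be the number of words of length $b$ in $C$ which begin with $p$. For $w\in X^a$ we have $g(pw)=g(p)g_p(w)$, where the $g_p$ are permutations of $X^a$, independent of each other and of $\mathcal F_{b-a}$, and each $g_p(w)$ is uniform. For fixed $p$, the events $g_p(w)=g(v_1)$ are disjoint for different $w$. Thus
$$
\Pr(E_b\mid\mathcal F_{b-a})=\prod_p(1-t_pn^{-a})\leq\exp(-r_bn^{-a}).
$$
Consequently, $g(C)$ is bifix with probability at most $\exp(-m/(2an^a))$. It remains to use $n^a\leq\sqrt m$ and $2a\leq\log_2m$.\qed
\end{proof}

\subsection{The probability of creating a suffix}

Put $\eta:=n^{-a_1}$ and write $x^+:=\max(x,0)$. For a value $b$ of $L$ and $C\in PR_n(L)$, let $P_b(C)$ and $S_b(C)$ be the sets of words of length $b$ which have, respectively, a prefix and a suffix among the code words shorter than $b$. Then $|P_b(C)|=K_bn^b$ and $|S_b(C)|\leq K_bn^b$. Define
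$$
f_b(C):=n^{-b}|S_b(C)\setminus P_b(C)|,\qquad h_b(C):=\frac{f_b(C)}{1-K_b}.
$$
When Kraft's procedure reaches the length $b$, the number $h_b$ is the fraction of the available words which end with a code word. We show that for the random prefix code it is seldom much smaller than $K_b$. The variance estimate below is an instance of the standard method of bounded differences (see~\cite{McD}).

\begin{lemma}\label{haz}
If $\lambda\leq\eta^{-1/3}$, then every value $b$ of $L$ satisfies
$$
\E(K_b-h_b)^+\leq\frac{2\eta^{1/3}K_b}{1-\kappa}.
$$
\end{lemma}
\begin{proof}
We omit the index $b$ and put $\varphi:=K(1-K)$. Since $K-h=(\varphi-f)/(1-K)$ and $K\leq\kappa$, it is enough to show that
\begin{equation}\label{goal}
\E(\varphi-f)^+\leq2\eta^{1/3}K.
\end{equation}
Let $v_1,\ldots,v_k$ be the code words shorter than $b$.

We first estimate the mean of $f$. For $w\in X^b$ let $Y(w)$ be the number of $i\leq k$ such that $v_i$ is a suffix of $w$. Given $v_1,\ldots,v_k$, the word $v_{k+1}$ is uniform on $X^b\setminus P$, and $\E Y(v_{k+1})=K$ by Lemma~\ref{sym}(ii). So the first term on the right side of
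$$
f\geq n^{-b}\sum_{w\in X^b\setminus P}Y(w)-n^{-b}\sum_{w\in X^b}(Y(w)-1)^+
$$
has mean $\varphi$. The number $(Y(w)-1)^+$ counts those suffixes $v_i$ of $w$ ($i\leq k$) which themselves end with a shorter code word. Hence the subtracted term is the sum of $n^{-a_i}$ over all $i\leq k$ such that $v_i$ ends with a shorter code word. Using Lemma~\ref{sym}(ii) again, we obtain
\begin{equation}\label{mean}
\varphi-\E f\leq\sum_{i\leq k}n^{-a_i}K_{a_i}\leq\min(K^2,\eta\lambda).
\end{equation}

Next we estimate the variance. Fix $i\leq k$, the words $v_1,\ldots,v_{i-1}$, and two different possible values $y,y'$ of $v_i$. Let $\tau$ exchange $yw$ with $y'w$ for every $w\in X^*$ and fix all other words. Then $\tau$ fixes $v_1,\ldots,v_{i-1}$. It maps the prefix codes extending $(v_1,\ldots,v_{i-1},y)$ bijectively onto those extending $(v_1,\ldots,v_{i-1},y')$. Let $C$ be a code of the first kind. Every word of $P(C)\setminus P(\tau C)$ begins with $y$. Every word of $S(\tau C)\setminus S(C)$ ends with a code word of $\tau C$ beginning with $y$ or $y'$, and such code words have Kraft sum at most $2n^{-a_i}$. Therefore $f(\tau C)-f(C)\leq3n^{-a_i}$.

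As $y$ and $y'$ were arbitrary, for fixed $v_1,\ldots,v_{i-1}$ the values of $\E(f\mid v_1,\ldots,v_i)$ lie in an interval of length $3n^{-a_i}$. Their conditional variance is thus at most $\frac94n^{-2a_i}$. Martingale differences are orthogonal, so
\begin{equation}\label{var}
\Var f\leq\frac94\sum_{i\leq k}n^{-2a_i}\leq\frac94\eta K.
\end{equation}

Suppose that $K\leq\eta^{1/3}$. From $f\leq K$ we get $(f-\varphi)^+\leq K^2$, and (\ref{mean}) gives
$$
\E(\varphi-f)^+=\E(f-\varphi)^++\varphi-\E f\leq2K^2\leq2\eta^{1/3}K.
$$
If $K>\eta^{1/3}$, then (\ref{mean}) and (\ref{var}) give
$$
\E(\varphi-f)^+\leq\eta\lambda+\tfrac12\E|f-\E f|\leq\eta^{2/3}+\sqrt{\eta K}\leq2\eta^{1/3}K.
$$
This proves (\ref{goal}).\qed
\end{proof}

\begin{lemma}\label{pois}
If $\lambda\leq\eta^{-1/3}$, then
$$
\beta(L)\leq e^{-\lambda}+\frac{2\lambda\eta^{1/3}}{1-\kappa}.
$$
\end{lemma}
\begin{proof}
Let $I_b$ be the indicator of the event that no code word of length $b$ lies in $S_b$. The product $I$ of the $I_b$ over all values of $L$ is the indicator of $BF_n(L)$. Given the shorter code words, those of length $b$ are sampled uniformly without replacement from $X^b\setminus P_b$. Hence the conditional mean of $I_b$ is at most $(1-h_b)^{r_b}\leq\exp(-r_bh_b)$. Put $\Lambda:=\sum_br_bh_b$. Since $h_b$ depends only on the code words shorter than $b$, successive conditioning gives $\E(Ie^\Lambda)\leq1$.

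The inequality $1-e^{-x}\leq x^+$ implies $I\leq Ie^{\Lambda-\lambda}+(\lambda-\Lambda)^+$. Taking means, we obtain
$$
\beta(L)\leq e^{-\lambda}+\sum_br_b\,\E(K_b-h_b)^+,
$$
and Lemma~\ref{haz} completes the proof.\qed
\end{proof}

\section{Adding a word to a bifix code}\label{s3}

Let $L$ be admissible, let $0\leq j<m$ and put $\ell:=a_{j+1}$. For $C\in PR_n(L_j)$ let $Z(C)$ be the set of words of length $\ell$ with no prefix in $C$, and $Z'(C)$ the set of those with no suffix in $C$. If $C$ is bifix, then both sets have $z_jn^\ell$ elements, and we put
$$
\delta(C):=|Z(C)\setminus Z'(C)|=|Z'(C)\setminus Z(C)|.
$$
The words which extend $C$ to a code in $BF_n(L_{j+1})$ form the set $Z(C)\cap Z'(C)$, of size $z_jn^\ell-\delta(C)$.

For Theorem~\ref{t1} we need to control the codes with $\delta(C)\leq1$. The function $D$ used below is a variant of the indicator of a bifix code (\cite{BPR}, Chapter~6). We follow it along walks in the de Bruijn graph, whose connection with bifix codes is discussed in~\cite{ABK}.

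\begin{lemma}\label{defect}
Assume that $a_1<\ell$.
\begin{itemize}
\item[(i)] If $C\in BF_n(L_j)$ and $x^\ell\in Z(C)$ for some letter $x$, then $\delta(C)\geq1$.
\item[(ii)] At most $2z_jR_j$ codes $C\in BF_n(L_j)$ satisfy $\delta(C)=1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $C\in BF_n(L_j)$. For $u\in X^{\ell-1}$ let $D(u)$ be the total number of occurrences of code words as factors of $u$. For letters $x_1,\ldots,x_\ell$ put
$$
\Delta(x_1\ldots x_\ell):=D(x_2\ldots x_\ell)-D(x_1\ldots x_{\ell-1}).
$$
This is the number of code words which are proper suffixes of $x_1\ldots x_\ell$ minus the number of those which are proper prefixes. Since $C$ is bifix, $\Delta$ equals $1$ on $Z(C)\setminus Z'(C)$, equals $-1$ on $Z'(C)\setminus Z(C)$, and vanishes elsewhere. By telescoping, we have the following rule:
\begin{itemize}
\item[$(*)$] if a word begins with $u\in X^{\ell-1}$ and ends with $u'\in X^{\ell-1}$, then $D(u')-D(u)$ is the sum of $\Delta$ over its factors of length $\ell$, counted with multiplicity.
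\end{itemize}

If $\delta(C)=0$, then $D$ is constant by $(*)$, and it is positive because $|v_1|\leq\ell-1$. On the other hand, if $x^\ell\in Z(C)$, then no power of $x$ is a code word, so $D(x^{\ell-1})=0$. This proves (i).

Now let $\delta(C)=1$, and let $p,q$ be the unique words with $\Delta(p)=1$ and $\Delta(q)=-1$. Write $p=xwy$ with $x,y\in X$. For all letters $x'\neq x$ and $y'\neq y$, the definition of $\Delta$ gives
$$
\Delta(xwy)+\Delta(x'wy')=\Delta(xwy')+\Delta(x'wy)\leq0,
$$
so $x'wy'=q$. As $q$ is unique, $n=2$. Apply $(*)$ to the word $pxw$. It begins and ends with $xw$, and its factors of length $\ell$ are the cyclic shifts of $p$. Hence $q$ is a cyclic shift of $p$. Counting letters, we see that $x\neq y$ and $q=ywx$.

The word $x^{\ell-1}wy^{\ell-1}$ contains $p$. It does not contain $q$, because each of its factors of length $\ell$ begins with $x$ or ends with $y$. Thus $D(y^{\ell-1})>D(x^{\ell-1})$. By $(*)$ again, $p$ is a factor of $x^{\ell-1}y^{\ell-1}$ and $q$ is a factor of $y^{\ell-1}x^{\ell-1}$. So $w$ is a factor of both these words, which makes it a power of one letter.

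Name the letters $0$ and $1$ in such a way that $w=0^{\ell-2}$; the naming may depend on $C$. Then $\{p,q\}=\{0^{\ell-1}1,10^{\ell-1}\}$. If $u\in X^{\ell-1}$ and $u\neq0^{\ell-1}$, then $u1^{\ell-1}$ contains neither $p$ nor $q$, so $D(u)=D(1^{\ell-1})$. Taking $u=0^{\ell-2}1$, we also get $D(0^{\ell-1})=D(1^{\ell-1})-\Delta(0^{\ell-1}1)$. Consequently,
$$
-\Delta(0^{\ell-1}1)\equiv\sum_{u\in X^{\ell-1}}D(u)=\sum_{i\colon a_i<\ell}(\ell-a_i)2^{\ell-1-a_i}\pmod{2^{\ell-1}}.
$$
The last sum does not depend on $C$. If $\ell\geq3$, then $1\not\equiv-1\pmod{2^{\ell-1}}$, so $L$ alone determines whether $p$ lies in $\{0^{\ell-1}1,1^{\ell-1}0\}$ or in $\{10^{\ell-1},01^{\ell-1}\}$. These two sets do not depend on the naming of the letters, and for $\ell=2$ they coincide.

Thus $p$ takes at most two values as $C$ runs over the codes with $\delta(C)=1$. Since $p\in Z(C)$, part (ii) follows from Lemma~\ref{sym}(i).\qed
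\end{proof}

\section{The quotient $Q_n(L)$ for particular sequences $L$}\label{s4}

The two families in this section will show that our bounds are sharp.

\subsection{The sequences $L=(a,\ldots,a,qa)$}

Let $L$ consist of $r$ terms $a$ and one term $qa$, where $1\leq r<n^a$ and $q\geq2$. Then $\kappa=\lambda=rn^{-a}$. Woryna (\cite{W1}, Section~3.2) showed that, with $F:=n^a(n^a-1)\ldots(n^a-r+1)$,
$$
|UD_n(L)|=F\cdot(n^{qa}-r^q),\qquad|PR_n(L)|=F\cdot(n^{qa}-rn^{(q-1)a}).
$$
In our notation,
\begin{equation}\label{geom}
Q_n(L)=\frac{1-\kappa^q}{1-\kappa}.
\end{equation}

\subsection{The sequences with two consecutive values}

For $a\geq2$ and $r,s\geq1$, let $L(a,r,s)$ consist of $r$ terms $a$ and $s$ terms $a+1$. It is admissible if and only if $s\leq n(n^a-r)$, and it has $\lambda=rsn^{-a}$. Call a set $U\subseteq X^a$ {\it linking} if for all $x,y\in X$ there is $p\in X^{a-1}$ such that $xp\in U$ and $py\in U$.

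\begin{lemma}\label{link}
\begin{itemize}
\item[(i)] If the words of length $a$ of a code $C\in UD_n(L(a,r,s))$ form a linking set, then $C$ is a prefix code or a suffix code.
\item[(ii)] If $|X^a\setminus U|<(n-1)n^{a-2}$, then $U$ is linking.
\item[(iii)] For $2\leq r\leq n^a$, a uniformly random $r$-element subset of $X^a$ fails to be linking with probability at most $n^{a+4}/(r(r-1))$.
\end{itemize}
\end{lemma}
\begin{proof}
If $C$ is neither a prefix code nor a suffix code, then it contains words $u$, $u'$, $ux$, $yu'$ with $|u|=|u'|=a$ and $x,y\in X$. Choose $p$ such that $xp$ and $py$ are code words. The equality
$$
(ux)(py)(u')=(u)(xp)(yu')
$$
contradicts unique decodability. This proves (i).

Fix $x,y\in X$ and let $p$ run over the words of length $a-1$ which do not begin with $x$. The sets $\{xp,py\}$ are $(n-1)n^{a-2}$ disjoint two-element sets, which gives (ii).

Let $W$ be the number of these pairs contained in the random subset. Then $\E W\geq n^{a-2}r(r-1)n^{-2a}$. The events that two disjoint pairs are contained in it have non-positive covariance, since $(r-i)/(n^a-i)$ is non-increasing in $i$. So $\Var W\leq\E W$, and Chebyshev's inequality gives $\Pr(W=0)\leq1/\E W$. Summing over the $n^2$ choices of $x,y$, we obtain (iii).\qed
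\end{proof}

\begin{example}\label{ex}
Let $n\geq3$, $s:=\lfloor n^2/4\rfloor$ and $L:=L(3,n^3-2n+1,s)$. Since $2n-1<n(n-1)$, Lemma~\ref{link} gives $Q_n(L)=2-\beta(L)$. Fix a letter $0$. With probability at least $n^{-6n}$, the $2n-1$ words of length $3$ missing from the random prefix code are those of $00X\cup X00$. In that case fewer than $2n^2$ words of length $4$ are available. They include the $n^2$ words of $X00X$, none of which ends with a shorter code word. Hence
$$
\beta(L)\geq n^{-6n}\prod_{i=0}^{s-1}\frac{n^2-i}{2n^2-i}\geq n^{-6n}(3/7)^s.
$$
As $\lambda\geq s-1$ and $3/7>1/e$, we have $\beta(L)>e^{-\lambda}$ for all large $n$. For these $n$ we obtain $Q_n(L)<2-e^{-\lambda}$.
\end{example}

\section{The proofs of the theorems}\label{s5}

{\renewcommand{\thetheorem}{\ref{t1}}
\begin{theorem}
If $L$ is admissible, then $|BF_n(L)|\leq(1-\kappa)|PR_n(L)|$ and
$$
Q_n(L)\geq 1+\kappa.
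$$
For every $n$ and every value that $\kappa$ takes on admissible sequences, the last inequality is an equality for some admissible $L$ with this value of $\kappa$.
\end{theorem}
\addtocounter{theorem}{-1}}
\begin{proof}
Put $b:=a_m$ and let $k$ be the number of terms smaller than $b$, so that $z_k=1-\kappa>0$. For $0\leq j\leq k$ let $\mathcal T_j$ be the set of pairs $(C,v)\in BF_n(L_j)\times X^b$ such that no word of $C$ is a prefix or a suffix of $v$. We prove by induction on $j$ that
\begin{equation}\label{ind}
|\mathcal T_j|\leq z_j^2n^bR_j.
\end{equation}
For $j=0$ this is an equality. Assume (\ref{ind}) for some $j<k$. We use the notation of Section~\ref{s3}, with $\ell=a_{j+1}<b$, and put $N:=z_jn^\ell$. Then $R_{j+1}=NR_j$ and $N-1=z_{j+1}n^\ell>0$, so $N\geq2$.

Let $p(v)$ and $s(v)$ be the prefix and the suffix of length $\ell$ of a word $v\in X^b$. For $(C,v)\in\mathcal T_j$ we have $p(v)\in Z(C)$ and $s(v)\in Z'(C)$. Moreover,
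$$
|\mathcal T_{j+1}|=\sum_{(C,v)\in\mathcal T_j}\bigl|(Z(C)\cap Z'(C))\setminus\{p(v),s(v)\}\bigr|.
$$
Since $|Z(C)\cap Z'(C)|=N-\delta(C)$, each summand is at most $N-2$, except that it equals $N-1$ for the pairs of the following two types:
\begin{itemize}
\item[(I)] $\delta(C)=0$ and $p(v)=s(v)$,
\item[(II)] $\delta(C)=1$, $p(v)\in Z(C)\setminus Z'(C)$ and $s(v)\in Z'(C)\setminus Z(C)$.
\end{itemize}
We compare these pairs with the set
$$
\mathcal A:=\{(C,v)\in PR_n(L_j)\times X^b\colon p(v)=s(v)\in Z(C)\},
$$
in which $C$ need not be bifix. The equality $p(v)=s(v)$ says that $v$ has period $b-\ell$, and there are $n^{b-\ell}$ such words. So Lemma~\ref{sym}(i) gives
$$
|\mathcal A|=n^{b-\ell}z_jR_j=n^{b-2\ell}NR_j.
$$

We claim that there are at most $|\mathcal A|$ pairs of the two types together. All pairs of type (I) lie in $\mathcal A$. If $a_1=\ell$, then $\delta(C)=0$ for all $C$, and the claim follows. Let $a_1<\ell$ and put $\mu:=n^{\max(0,b-2\ell)}$. At most $\mu$ words $v\in X^b$ have prescribed values of $p(v)$ and $s(v)$. Hence, by Lemma~\ref{defect}(ii), there are at most $2\mu z_jR_j$ pairs of type (II). For each letter $x$, exactly $\mu$ words $v$ satisfy $p(v)=s(v)=x^\ell$. By Lemma~\ref{sym}(i), the set $\mathcal A$ therefore contains $n\mu z_jR_j\geq2\mu z_jR_j$ pairs in which $p(v)$ is a power of a letter. None of them is of type (I), by Lemma~\ref{defect}(i). This proves the claim.

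Using the claim, the inductive assumption and $N\geq2$, we obtain
$$
|\mathcal T_{j+1}|\leq(N-2)|\mathcal T_j|+|\mathcal A|\leq n^{b-2\ell}NR_j\bigl((N-2)N+1\bigr)=z_{j+1}^2n^bR_{j+1},
$$
which completes the induction.

Now $|\mathcal T_k|=|BF_n(L_{k+1})|$ and $R_{k+1}=z_kn^bR_k$. So (\ref{mono}) and (\ref{ind}) give
\begin{equation}\label{beta}
\beta(L)\leq\beta(L_{k+1})\leq z_k=1-\kappa,
\end{equation}
and $Q_n(L)\geq1+\kappa$ follows from (\ref{rev}).

If $\kappa=0$, then $L$ is constant and $Q_n(L)=1$. Every other possible value of $\kappa$ has the form $rn^{-a}$ with $1\leq r<n^a$. For it, equality is given by (\ref{geom}) with $q=2$.\qed
\end{proof}

{\renewcommand{\thetheorem}{\ref{t2}}
\begin{theorem}
There is an absolute constant $c>0$ such that for every $n\geq2$ and every admissible $L$, with $M:=\max(m,n^{2a_1})$, we have
$$
Q_n(L)\geq 1+\bigl(1-cM^{-1/14}\bigr)\bigl(1-e^{-\lambda}\bigr).
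$$
If $\lambda<1$, then also $Q_n(L)\leq 1/(1-\lambda)$.
\end{theorem}
\addtocounter{theorem}{-1}}
\begin{proof}
All implied constants in this proof are absolute. By (\ref{rev}), the lower bound follows from
\begin{equation}\label{need}
\beta(L)-e^{-\lambda}\leq O(M^{-1/14})(1-e^{-\lambda}).
\end{equation}
If $n^{2a_1}\leq m$, then $\beta(L)=O(M^{-1/14})$ by Lemma~\ref{short}. This gives (\ref{need}), because $\beta(L)-e^{-\lambda}\leq\beta(L)(1-e^{-\lambda})$. So we may assume that $M=n^{2a_1}$, that is, $M^{-1/14}=\eta^{1/7}$.

If $\lambda\leq1/2$, then $\kappa\leq1/2$, and Lemma~\ref{pois} gives
$$
\beta(L)-e^{-\lambda}\leq4\lambda\eta^{1/3}\leq8\eta^{1/3}(1-e^{-\lambda}).
$$
If $\lambda>1/2$, then $1-e^{-\lambda}>1/3$. It is therefore enough to show that $\beta(L)-e^{-\lambda}\leq O(\eta^{1/7})$ for every admissible $L$.

Put $T:=\frac16\ln(1/\eta)$ and note that $T+1\leq e^T\leq\eta^{-1/3}$. If $\lambda\leq T+1$, then (\ref{beta}) and Lemma~\ref{pois} give
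\begin{equation}\label{mid}
\beta(L)-e^{-\lambda}\leq\min\left(1-\kappa,\frac{2\lambda\eta^{1/3}}{1-\kappa}\right)\leq\sqrt{2(T+1)}\,\eta^{1/6}=O(\eta^{1/7}).
\end{equation}
Let $\lambda>T+1$. We have $\lambda(L_1)=0$ and $\lambda(L_j)-\lambda(L_{j-1})=K_{a_j}<1$ for $j\geq2$. So some $j$ satisfies $T\leq\lambda(L_j)\leq T+1$. The sequence $L_j$ has the same $\eta$ as $L$. Applying (\ref{mid}) to $L_j$ and using (\ref{mono}), we get
$$
\beta(L)\leq\beta(L_j)\leq e^{-T}+O(\eta^{1/7})=O(\eta^{1/7}).
$$
This proves (\ref{need}).

For the upper bound we compare, as in~\cite{W2}, with the set $I_n(L)\supseteq UD_n(L)$ of all codes with lengths $L$ and pairwise different words. In a uniformly random element of $I_n(L)$, any two words of different lengths are uniform and independent. If $a_i<a_j$, then $v_i$ is thus a prefix of $v_j$ with probability $n^{-a_i}$. The union bound gives $|PR_n(L)|\geq(1-\lambda)|I_n(L)|$, which is at least $(1-\lambda)|UD_n(L)|$ when $\lambda<1$.\qed
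\end{proof}

{\renewcommand{\thetheorem}{\ref{t3}}
\begin{theorem}
Fix $n\geq 2$ and $t\in[0,\infty]$. Let $L^{(k)}$ $(k\geq1)$ be admissible sequences whose numbers of terms tend to infinity and for which $\lambda(L^{(k)})\to t$. Then
\begin{itemize}
\item[(i)] $\liminf_k Q_n(L^{(k)})\geq 2-e^{-t}$, where $e^{-\infty}:=0$,
\item[(ii)] $\limsup_k Q_n(L^{(k)})\leq 1/(1-t)$, provided that $t<1$.
\end{itemize}
In each case the bound is the limit of $Q_n(L^{(k)})$ for a suitable choice of such sequences.
\end{theorem}
\addtocounter{theorem}{-1}}
\begin{proof}
Both inequalities follow from Theorem~\ref{t2}. The extremal sequences below are indexed by $a\to\infty$. They are admissible for large $a$, and their numbers of terms tend to infinity.

For (ii), take $r=\lfloor tn^a\rfloor+a$ and $q=a$ in (\ref{geom}). Then $\lambda=\kappa\to t$ and $Q_n(L)\to1/(1-t)$.

For (i) with $t=\infty$, take $L=L(a,n^a-a,a)$. Then $\lambda\to\infty$, and Lemma~\ref{link}(i),(ii) gives $Q_n(L)=2-\beta(L)\leq2$ for large $a$. Hence $Q_n(L)\to2$.

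For (i) with $t<\infty$, take $L=L(a,r,a)$ with $r:=\lceil n^a(t/a+1/a^2)\rceil$. Then $\lambda\to t$ and
$$
\theta:=\left(1-\frac{rn}{n^{a+1}-rn-a}\right)^a\longrightarrow e^{-t}.
$$
Whichever $r$ words of length $a$ are chosen, exactly $rn$ words of length $a+1$ begin with one of them, and exactly $rn$ end with one of them. So for large $a$,
$$
\beta(L)\geq\prod_{i=0}^{a-1}\frac{n^{a+1}-2rn-i}{n^{a+1}-rn-i}\geq\theta,\qquad
\frac{|PR_n(L)|}{|I_n(L)|}=\prod_{i=0}^{a-1}\frac{n^{a+1}-rn-i}{n^{a+1}-i}\geq\theta.
$$
Let $\pi$ be the fraction of codes in $I_n(L)$ whose words of length $a$ do not form a linking set. Since $r\geq n^a/a^2$, Lemma~\ref{link}(iii) gives $\pi\to0$. By Lemma~\ref{link}(i),
$$
|UD_n(L)|\leq(2-\beta(L))|PR_n(L)|+\pi|I_n(L)|.
$$
Thus $Q_n(L)\leq2-\theta+\pi/\theta$, and the right side tends to $2-e^{-t}$. Together with the inequality (i), this shows that $Q_n(L)\to2-e^{-t}$.\qed
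\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
If $M\geq(2c)^{14}$, then Theorem~\ref{t2} gives $Q_n(L)-1\geq\frac12(1-e^{-\lambda})\geq\frac14\min(1,\lambda)$. Otherwise $m<(2c)^{14}$, and Theorem~\ref{t1} gives $Q_n(L)-1\geq\kappa\geq\lambda/m\geq(2c)^{-14}\lambda$. This proves the first statement.

If $L$ is non-constant, then $\lambda\geq n^{-a_1}$, so $M^{-1/14}\leq\lambda^{1/7}$. For $\lambda<1$, Theorem~\ref{t2} now gives
$$
(1-c\lambda^{1/7})(1-e^{-\lambda})\leq Q_n(L)-1\leq\frac{\lambda}{1-\lambda},
$$
which proves the second statement. The third follows from the first two, since constant sequences have $\lambda=0$ and $Q_n(L)=1$.\qed
\end{proof}

\end{document}
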